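# Asymptotically Optimal Index Policies for Max K-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max $K$-armed bandit, also called the extreme bandit, a learner draws $n$ rewards from $K$ unknown distributions and keeps only the largest. Policies with vanishing regret are known for several classes of tails, but the best achievable regret has remained open. We prove an instance-dependent lower bound for all consistent policies. We also give an anytime policy, Tail-UCB, that matches this bound, including its constant, for Gaussian, Gumbel, uniform and second-order Pareto arms. For bounded arms the constant contains the extreme value index, and more exploration is needed than the Lai–Robbins theory suggests. For Gaussian arms the optimal regret is of order $\sqrt{\log n}/n$ when the largest variance is unique. It is of order $(\log n)^{3/2}/n$ among uniformly consistent policies when that variance is shared, and we find the constant in this case too. Finally, we show that having no model costs a factor that must diverge, but can do so arbitrarily slowly.

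## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects one of $K$ unknown distributions, called arms, and receives a sample from it. When the aim is to maximise the sum of the samples, the cost of learning is known exactly. Each inferior arm must be pulled about $\log n$ times divided by a Kullback–Leibler (KL) divergence, and this many pulls suffice (Lai & Robbins, 1985; Burnetas & Katehakis, 1996).

Many searches keep only their best outcome. Examples include restarts of randomised solvers, hyperparameter tuning and materials screening. The max $K$-armed bandit models such searches by paying the learner its largest sample. The worth of a pull then depends on the current record and on the time left, so the regret is no longer a weighted count of pulls. This paper establishes the counterpart of the Lai–Robbins theorem for this objective.

### 1.1 Related Work

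Cicirello & Smith (2005) introduced the problem for Gumbel arms. They argued that the pulls of the leading arm should grow doubly exponentially in those of the others. Streeter & Smith (2006) obtained vanishing regret for a class of generalised extreme value arms. Carpentier & Valko (2014) proposed ExtremeHunter for second-order Pareto arms. Nishihara et al. (2016) showed that no policy can match an oracle on arbitrary arms. Bhatt et al. (2023) obtained vanishing regret with robust order statistics. Kikkawa & Ohno (2024) studied the number of wrong pulls made by confidence-bound policies. Cowan & Katehakis (2015) minimised the number of wrong pulls when arms are ranked by a general score. Remark 3 shows that doing so need not minimise the extreme regret.

Two works are closest to ours. Achab et al. (2017) bounded the regret of ExtremeHunter and ExtremeETC by
$$O\big((\log n)^{2(2b+1)/b}\,n^{1/\alpha-1}+n^{1/\alpha-b}\big),\tag{1}$$
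where $\alpha$ is the smallest tail index and $b$ is the second-order parameter. Their lower bound concerns these particular policies. Baudry et al. (2022) compared quantiles of batch maxima. They obtained vanishing regret for exponential and polynomial tails with polylogarithmic exploration and no parametric model. Our use of a dominant tail and of batch maxima follows theirs. We know of no earlier result that identifies the optimal extreme regret over all consistent policies.

Our indices follow the KL-UCB principle (Burnetas & Katehakis, 1996; Cappé et al., 2013; Cowan et al., 2018). In the Gaussian proof, a free parameter divides a gap in $\mu+c\sigma$ between the mean and the standard deviation. This device is from Chang et al. (2020).

### 1.2 Contributions

- **Tail-UCB algorithm:** We design one anytime policy for parametric and nonparametric models. It tests each candidate distribution at a confidence level determined by that candidate's own tail.
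- **Matching regret bounds:** We determine the optimal regret and its constant in four standard models. For second-order Pareto arms, (1) improves to $\Theta(n^{1/\alpha-1}\log n)$ for every $b>0$. The bounds also hold against an oracle that switches arms adaptively.
- **Tied variances and unknown models:** We find the exact regret for Gaussian arms that share the largest variance, and the sharp rate when no model is given.

Section 2 sets up the problem and Section 3 describes the policies. Section 4 states the bounds, Section 5 outlines the argument, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

All arms have finite means. For a distribution $P$ with distribution function $F$, let $\bar F=1-F$ and $\omega(P)=\sup\{x:F(x)<1\}$. Let $V_n(P)$ be the expected maximum of $n$ independent draws from $P$. We write
$$h(x)=\tfrac12(x-1-\log x),\qquad \ell(t)=(\log t)^{2/3}.$$

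An instance is a tuple $\nu=(P_1,\dots,P_K)$ with $K\ge2$. The $j$th pull of arm $i$ returns $X_{i,j}\sim P_i$, and all these variables are independent. A policy may be randomised and may know the horizon $n$. Let $A_t$ be the arm pulled in round $t$. After $t$ rounds, $N_i(t)$ is the number of pulls of arm $i$ and $M_t$ is the largest reward, with $M_0=-\infty$.

**Definition 1.** The *extreme regret* of a policy $\pi$ is $R_n(\pi,\nu)=\max_iV_n(P_i)-\mathbb E[M_n]$.

We measure regret in units of the value of one extra draw. For real $u\ge1$, set
$$g_u(P)=\int_{\mathbb R}F(x)^u\,\bar F(x)\,dx,$$
so that $g_n(P)=V_{n+1}(P)-V_n(P)$ for integers $n$.

**Definition 2.** A nondegenerate distribution $P$ is *tame* if $\sup_{u\ge1}g_u(P)/g_{2u}(P)<\infty$ and, for some $\gamma(P)<1$,
$$\log g_u(P)=(\gamma(P)-1)\log u+O(\sqrt{\log u})\qquad(u\to\infty).$$
Its *confidence exponent* is $\kappa(P)=1+\max\{-\gamma(P),0\}$.

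In the examples below, $\gamma$ is the usual extreme value index. The series $\sum_ng_n(P)$ converges exactly when $\omega(P)<\infty$. Hence $\kappa(P)=1$ if $\omega(P)=\infty$, and $g_n(P)=n^{-\kappa(P)+o(1)}$ if $\omega(P)<\infty$.

**Definition 3.** We say that $P$ *dominates* $Q$, written $P\succ Q$, if $\omega(P)>\omega(Q)$, or if both endpoints are infinite and $Q((x,\infty))/P((x,\infty))\to0$ as $x\to\infty$. A *model* is a set $\mathcal P$ of tame distributions with bounded $\kappa$, together with a score $\theta:\mathcal P\to\mathbb R$ such that $\theta(P)>\theta(Q)$ implies $P\succ Q$. The class $\mathcal E(\mathcal P)$ consists of the instances in $\mathcal P^K$ whose highest score is unique.

Domination is transitive. When one arm dominates all others, we call it *dominant*, label it $1$, and write $g_n=g_n(P_1)$. The learner does not know this label. We also write $S_n=n-N_1(n)$.

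We treat four models explicitly.

1. **Gaussian**, with unknown mean and variance and $\theta=\sigma$.
2. **Gumbel**, with unknown location and unknown scale $\beta$, and $\theta=\beta$.
3. **Uniform** on an unknown interval $[a,\omega]$, with $\theta=\omega$.
4. **Second-order Pareto**, with $\theta=1/\alpha$. This nonparametric model contains all distributions on $[0,\infty)$ such that
$$|\bar F(x)-Cx^{-\alpha}|\le C'x^{-\alpha(1+b)}\quad\text{for all }x\ge x_*\tag{2}$$
for some $\alpha\in[\alpha_-,\alpha_+]\subset(1,\infty)$ and $C\in[C_-,C_+]\subset(0,\infty)$. The two ranges and the constants $b,C'>0$ and $x_*\ge1$ are given, with $C_+x_*^{-\alpha_-}<1$.

**Definition 4.** A policy is *consistent* on a class of instances with dominant arms if, for every instance in the class and every $a>0$, we have $R_n\le n^ag_n$ for all large $n$.

For Gaussian arms, a policy is *uniformly consistent* if the following holds for every compact $B\subset\mathbb R\times(0,\infty)$ and all $a,\delta>0$. For all large $n$, we have $R_n\le n^{a-1}$ on every instance with parameters in $B$ in which one arm's value $V_n$ exceeds all the others by at least $\delta$.

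## 3 The Tail-UCB Algorithm

Tail-UCB compares distributions through histograms that are slowly refined. Let $\varphi_r(x)$ be $2^{-r}\lceil2^rx\rceil$, clipped to $[-2^r,2^r]$. Let $\mathrm{KL}_r(P,Q)$ be the KL divergence between the images of $P$ and $Q$ under $\varphi_r$. Put
$$r(m)=\lfloor\tfrac14\log_2m\rfloor,\qquad \mathrm{pen}(m)=(2\sqrt m+3)\log(m+1).$$

Let $\hat P_{i,m}$ be the empirical distribution of $X_{i,2},\dots,X_{i,m+1}$. The first reward of each arm counts towards the maximum but is never used in a decision. With $\sup\emptyset=-\infty$, define
$$U_{i,m}(t)=\sup\Big\{\theta(Q):Q\in\mathcal P,\ \ m\,\mathrm{KL}_{r(m)}(\hat P_{i,m},Q)\le\kappa(Q)\log t+\ell(t)+\mathrm{pen}(m)\Big\}.\tag{3}$$

> **Algorithm 1: Tail-UCB**
>
> 1. **Input:** a model $(\mathcal P,\theta)$.
> 2. Pull each arm twice.
> 3. For $t=2K+1,2K+2,\dots$, pull an arm $i$ that maximises $U_{i,N_i(t-1)-1}(t)$.

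Two further policies use the horizon $n$.

**Value-UCB (Gaussian arms).** Let $e_n=V_n(\mathcal N(0,1))$, so that $V_n(\mathcal N(\mu,\sigma^2))=\mu+e_n\sigma$. Let $\hat\mu_{i,m}$ and $\hat\sigma^2_{i,m}$ be the sample mean and unbiased sample variance of $X_{i,2},\dots,X_{i,m+1}$. Set
$$W_{i,m}(\mu,\sigma)=\frac{m(\hat\mu_{i,m}-\mu)^2}{2\sigma^2}+(m-1)\,h\Big(\frac{\hat\sigma_{i,m}^2}{\sigma^2}\Big),\qquad z_m=\log n+\ell(n)+3\log m.$$
The policy pulls each arm three times. It then always pulls an arm maximising
$$U_{i,m}=\max\{\mu+e_n\sigma:W_{i,m}(\mu,\sigma)\le z_m\},\qquad m=N_i(t-1)-1.$$

**Tournament (no model).** Fix integers $\psi_n\to\infty$ with $\psi_n=O(\log n)$. The policy pulls each arm once and then holds $\lceil\log n\rceil$ contests. In each contest it pulls every arm $\psi_n$ times, and an arm with the largest of these rewards wins. All remaining rounds go to an arm with the most wins.

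## 4 Regret Bounds of Tail-UCB and Lower Bounds

Fix $\nu\in\mathcal E(\mathcal P)$ and write $\theta_1=\theta(P_1)$. For $i\ne1$, define
$$D_i=\inf\Big\{\frac{\mathrm{KL}(P_i,Q)}{\kappa(Q)}:Q\in\mathcal P,\ \theta(Q)>\theta_1\Big\}.$$

The upper bound uses a closed version of this quantity. Let $\mathcal L$ be the set of limits $(Q,\kappa)$ of sequences $(Q_j,\kappa(Q_j))$ with $Q_j\in\mathcal P$ and $\liminf_j\theta(Q_j)\ge\theta_1$. Here $Q_j\to Q$ weakly on the compact space $[-\infty,\infty]$. Set
$$\underline D_i=\inf_{(Q,\kappa)\in\mathcal L}\frac{\mathrm{KL}(P_i,Q)}{\kappa}\le D_i.$$
We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

**Theorem 1.** *For every model and every $\nu\in\mathcal E(\mathcal P)$,*
$$\limsup_{n\to\infty}\frac{R_n(\text{Tail-UCB},\nu)}{g_n\log n}\le\sum_{i\ne1}\frac1{\underline D_i}.$$

A Gaussian arm also dominates any arm with the same variance and a smaller mean. The next theorem includes this case.

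**Theorem 2.** *Value-UCB is uniformly consistent. On every Gaussian instance with dominant arm $1$, its regret is at most $(1+o(1))\,g_n\sum_{i\ne1}m_{i,n}$, where*
$$m_{i,n}=\begin{cases}\dfrac{\log n}{h(\sigma_i^2/\sigma_1^2)}&\text{if }\sigma_i<\sigma_1,\\[3mm] \dfrac{2\sigma_1^2(\log n)^2}{(\mu_1-\mu_i)^2}&\text{if }\sigma_i=\sigma_1.\end{cases}$$

**Remark 1.** If some arm shares the largest variance with arm $1$, this bound is
$$(1+o(1))\,\sqrt2\,\sigma_1^3\,\frac{(\log n)^{3/2}}{n}\sum_{i\ne1:\,\sigma_i=\sigma_1}\frac1{(\mu_1-\mu_i)^2}.$$
The extra logarithm arises because an increase of order $1/\sqrt{\log n}$ in $\sigma_i$ would make arm $i$ the best one at horizon $n$.

Let $\mathcal E_c$ be the class of all instances with continuous distribution functions and a tame dominant arm.

**Theorem 3.** *For every $\nu\in\mathcal E_c$, the regret of Tournament is at most $(1+o(1))(K-1)\,\psi_n\,g_n\log n$.*

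**Theorem 4 (Lower Bounds).**

1. *Let $\pi$ be consistent on $\mathcal E(\mathcal P)$ and let $\nu\in\mathcal E(\mathcal P)$. Then $\mathbb P(N_i(n)\ge c\log n)\to1$ for every $i\ne1$ and $c<1/D_i$, and*
$$\liminf_{n\to\infty}\frac{R_n(\pi,\nu)}{g_n\log n}\ge\sum_{i\ne1}\frac1{D_i}.$$
2. *If $\pi$ is uniformly consistent, then $R_n(\pi,\nu)\ge(1-o(1))\,g_n\sum_{i\ne1}m_{i,n}$ on every Gaussian instance with dominant arm $1$.*
3. *If $\pi$ is consistent on $\mathcal E_c$, then $R_n(\pi,\nu)/(g_n\log n)\to\infty$ for every $\nu\in\mathcal E_c$.*

Part 2 matches Theorem 2. Part 3 shows that the arbitrarily slow factor $\psi_n$ in Theorem 3 cannot be replaced by a constant on any instance. Part 1 matches Theorem 1 in all four models.

**Corollary 5.** *Tail-UCB is consistent in each of the four models of Section 2. Let $\nu\in\mathcal E(\mathcal P)$, with $\alpha_1>\alpha_-$ in the Pareto case. Then $0<\underline D_i=D_i<\infty$ for all $i\neq1$, and*
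$$R_n(\text{Tail-UCB},\nu)\sim g_n\log n\sum_{i\ne1}\frac1{D_i}.$$
*No consistent policy has a smaller leading constant. The values of $g_n$ and $D_i$ are those in Table 1.*

| Model | $\kappa$ | $g_n\sim$ | $D_i$ |
|---|---|---|---|
| Gaussian | $1$ | $\dfrac{\sigma_1}{n\sqrt{2\log n}}$ | $h(\sigma_i^2/\sigma_1^2)$ |
| Gumbel | $1$ | $\dfrac{\beta_1}{n}$ | $\log\Gamma(\beta_i/\beta_1)-\gamma_{\rm E}(1-\beta_i/\beta_1)$ |
| Uniform | $2$ | $\dfrac{\omega_1-a_1}{n^2}$ | $\dfrac12\log\dfrac{\omega_1-a_i}{\omega_i-a_i}$ |
| Second-order Pareto | $1$ | $\dfrac{\Gamma(1-1/\alpha_1)(C_1n)^{1/\alpha_1}}{\alpha_1n}$ | $\min\{\mathrm{KL}(P_i,Q):Q\in\mathcal P,\ \alpha(Q)\le\alpha_1\}$ |

*Table 1. Ingredients of the optimal regret. Here $\gamma_{\rm E}$ is Euler's constant.*

**Remark 2.** Compared with (1), the exponent of the logarithm falls from more than $4$ to $1$, and the term $n^{1/\alpha-b}$ disappears. For Gumbel arms, a consistent policy must pull every inferior arm on the order of $\log n$ times. A doubly exponential schedule allows only order $\log\log n$ such pulls, so it is not consistent.

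**Remark 3.** For uniform arms, Theorem 4 requires twice the Burnetas–Katehakis number of pulls, which is $\log n/\inf_{\theta(Q)>\theta_1}\mathrm{KL}(P_i,Q)$. By Markov's inequality, a policy that attains this smaller number in expectation cannot be consistent. On some instance, its extreme regret therefore exceeds the optimum by a power of $n$ at infinitely many horizons.

## 5 Proof Outline of Theorem 1 and Extensions

The main step converts pulls into regret. An inferior pull should cost about $g_n$. However, a policy's mistakes may be correlated with its record, and rare events can carry much of a heavy-tailed expectation. The first lemma controls this dependence.

**Lemma 1.** *Let $P_1$ be tame, with $\kappa=\kappa(P_1)$ and $g_n=g_n(P_1)$. Consider a policy that pulls arm $1$ at least once and never uses $X_{1,1}$ in a decision. Suppose that for each $n$ we have $S_n\le\tau+T$, where*

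- *$\tau\ge0$ is a function of the reward sequences of arms $2,\dots,K$, and $\mathbb P(\tau>\sqrt n/2)=O(n^{-A})$ for every $A$;*
- *$\mathbb P(T\ge t)\le C_0\,t^{-\kappa}e^{-\ell(t)/2}$ for $1\le t\le n$, with $C_0$ independent of $n$.*

*Then for every $\varepsilon>0$ and all large $n$,*
$$V_n(P_1)-\mathbb E[M_n]\le g_n\big((1+\varepsilon)\mathbb E[\tau]+O(1)\big).$$
*The implied constants are unchanged if $P_1$ is shifted or rescaled.*

For Tail-UCB, $\tau$ counts the sample sizes at which an inferior arm still looks plausible. The variable $T$ is the last round in which the true distribution of arm $1$ can be rejected. Abandoning arm $1$ can cost up to $V_n(P_1)-V_1(P_1)=g_nn^{\kappa+o(1)}$, which explains the confidence level in (3).

The lower bounds use a converse that holds for all policies.

**Lemma 2.** *Let arm $1$ be tame and dominant.*

1. *There is $c>0$ such that $\mathbb E[M_n]\le V_n(P_1)+O(e^{-cn})$, uniformly over all policies.*
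2. *If integers $1\le s_n\le n$ satisfy $\mathbb P(S_n\ge s_n)\to1$, then $R_n\ge(1-o(1))s_ng_n$.*

Part 2 follows from optional stopping. It shows that a policy cannot make its exploration cheaper by waiting for a favourable record.

**Extension to adaptive oracles.** An oracle that knows $\nu$ may gain by switching arms (Nishihara et al., 2016). By Lemma 2(1), this gain is exponentially small when there is a dominant arm. All our bounds for fixed instances therefore also hold against the best adaptive oracle.

## 6 Conclusion

We have determined the optimal extreme regret in four standard models. It is the value of one extra draw from the best arm, multiplied by the number of pulls needed to exclude better alternatives. The confidence needed to exclude an alternative depends on its extreme value index.

The results are asymptotic, and we have not addressed the cost of computing (3) in nonparametric models. In a general model the two bounds differ if $\underline D_i<D_i$. We also leave open the cases of best arms that share a finite endpoint and of tied scores outside the Gaussian family.

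## References

Achab, M., Clémençon, S., Garivier, A., Sabourin, A., and Vernade, C. Max K-armed bandit: On the ExtremeHunter algorithm and beyond. *ECML PKDD*, 2017.

Baudry, D., Russac, Y., and Kaufmann, E. Efficient algorithms for extreme bandits. *AISTATS*, 2022.

Bhatt, S., Li, P., and Samorodnitsky, G. Extreme bandits using robust statistics. *IEEE Transactions on Information Theory*, 2023.

Burnetas, A. N. and Katehakis, M. N. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.

Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 2013.

Carpentier, A. and Valko, M. Extreme bandits. *NeurIPS*, 2014.

Chang, J. Q. L., Zhu, Q., and Tan, V. Y. F. Risk-constrained Thompson sampling for CVaR bandits. arXiv:2011.08046, 2020.

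Cicirello, V. A. and Smith, S. F. The max K-armed bandit: A new model of exploration applied to search heuristic selection. *AAAI*, 2005.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Cowan, W., Honda, J., and Katehakis, M. N. Normal bandits of unknown means and variances. *Journal of Machine Learning Research*, 2018.

Cowan, W. and Katehakis, M. N. Asymptotically optimal sequential experimentation under generalized ranking. arXiv preprint, 2015.

Kikkawa, N. and Ohno, H. Unified theory of upper confidence bound policies for bandit problems targeting total reward, maximal reward, and more. arXiv preprint, 2024.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

Nishihara, R., Lopez-Paz, D., and Bottou, L. No regret bound for extreme bandits. *AISTATS*, 2016.

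Posner, E. C. Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory*, 1975.

Resnick, S. I. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

Streeter, M. J. and Smith, S. F. An asymptotically optimal algorithm for the max k-armed bandit problem. *AAAI*, 2006.

---

# Supplementary Material

We use four standard facts.

- **(F1)** If $\hat p$ is the empirical distribution of $m$ draws from a distribution $p$ on $d$ points, then $\mathbb P(m\,\mathrm{KL}(\hat p,p)>z)\le(m+1)^de^{-z}$ (Cover & Thomas, 2006, Section 11.2).
- **(F2)** An empirical distribution function satisfies $\mathbb P(\|\hat F_m-F\|_\infty>\eta)\le2e^{-2m\eta^2}$ (Massart, 1990).
- **(F3)** On a Polish space, KL divergence is jointly lower semicontinuous under weak convergence (Posner, 1975).
- **(F4)** Let $\Phi$ be the standard normal distribution function. Then $e_n\sim\sqrt{2\log n}$ and $n\bar\Phi(e_n)\to e^{-\gamma_{\rm E}}$, by the convergence of normalised Gaussian maxima in law and in mean (Resnick, 1987). The Mills ratio then gives $n\bar\Phi(e_n+c)=e^{-(c+o(1))e_n}$ for fixed $c\ne0$.

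## A Proof of Theorem 1

We may assume that every $\underline D_i$ is positive. Write $\kappa=\kappa(P_1)$.

Let $T$ be the supremum of the rounds $t$ for which, for some $m\geq1$, the choice $Q=P_1$ violates the constraint in (3) for arm $1$. Set $T=0$ if there is no such round. The map $\varphi_{r(m)}$ takes at most $2\sqrt m+1$ values, and the threshold in (3) increases with $t$. By (F1),
$$\mathbb P(T\ge t)\le t^{-\kappa}e^{-\ell(t)}\sum_{m\ge1}(m+1)^{-2}\le t^{-\kappa}e^{-\ell(t)}.$$

After round $T$, the index of arm $1$ is at least $\theta_1$. Since $U_{i,m}(t)$ is nondecreasing in $t$, we obtain $S_n\le\tau+T$ with
$$\tau=\sum_{i\ne1}\Big(2+\#\{1\le m\le n:U_{i,m}(n)\ge\theta_1\}\Big).$$

Fix $0<d_i<\underline D_i$, and take $\eta$ from Lemma 3 below. Since $\mathrm{pen}(m)=o(m)$, there is $m_i^*\sim(\log n)/d_i$ such that every $m\ge m_i^*$ satisfies
$$r(m)\ge1/\eta\qquad\text{and}\qquad md_i>\log n+\ell(n)+\mathrm{pen}(m).$$
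Take such an $m$, and suppose that $\hat P_{i,m}$ is within Kolmogorov distance $\eta$ of $P_i$. Lemma 3 and $\kappa(Q)\ge1$ show that (3), at $t=n$, excludes every $Q$ with $\theta(Q)\ge\theta_1-\eta$. By (F2),
$$\mathbb P(U_{i,m}(n)\ge\theta_1)\le2e^{-2m\eta^2}\qquad(m\ge m_i^*).$$

It follows that $\mathbb E[\tau]\le(1+o(1))\sum_{i\ne1}(\log n)/d_i$ and that $\mathbb P(\tau>\sqrt n/2)=e^{-\Omega(\sqrt n)}$. Lemma 1 therefore applies. Lemma 2(1) gives $\max_iV_n(P_i)\le V_n(P_1)+O(e^{-cn})$. Letting $\varepsilon\downarrow0$ and $d_i\uparrow\underline D_i$ proves the theorem. ∎

**Lemma 3.** *For each $d<\underline D_i$ there is $\eta>0$ with the following property. If $r\ge1/\eta$, if $P'$ is within Kolmogorov distance $\eta$ of $P_i$, and if $Q\in\mathcal P$ has $\theta(Q)\ge\theta_1-\eta$, then $\mathrm{KL}_r(P',Q)\ge d\,\kappa(Q)$.*

*Proof.* Otherwise there are counterexamples $(r_j,P'_j,Q_j)$ for $\eta=1/j$. By compactness, a subsequence of $(Q_j,\kappa(Q_j))$ converges to some $(Q,\kappa)\in\mathcal L$. The maps $\varphi_r$ converge to the identity uniformly in the metric $|\arctan x-\arctan y|$. Hence the images of $P'_j$ and $Q_j$ under $\varphi_{r_j}$ converge weakly to $P_i$ and $Q$. Now (F3) gives $\mathrm{KL}(P_i,Q)\le d\kappa$, contradicting $d<\underline D_i$. ∎

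*Proof of Lemma 1.* We first record three consequences of tameness. The function $g_u$ is nonincreasing, so the doubling condition gives constants $C,B$ with
$$g_u\le C(v/u)^Bg_v\qquad(1\le u\le v).\tag{4}$$
The growth condition gives
$$\sum_{k\le n}g_k\le g_n\,n^{\kappa}e^{O(\sqrt{\log n})}.\tag{5}$$
By Hölder's inequality, $\log g_u$ is convex in $u$. Therefore
$$1\le g_{n-\sqrt n}/g_n\le(g_1/g_n)^{\sqrt n/(n-1)}\to1.\tag{6}$$
These statements involve only ratios of values of $g$, which are invariant under shifts and rescalings.

Let $F=F_1$ and $Y_k=\max_{j\le k}X_{1,j}$. Since $M_n\ge Y_{N_1(n)}$,
$$V_n(P_1)-\mathbb E[M_n]\le\sum_{k=1}^{n-1}\mathbb E\big[(Y_{k+1}-Y_k)\mathbf 1\{N_1(n)\le k\}\big].$$
Fix $\delta\in(0,1/2)$ and write $j=n-k$. We split each term according to whether $\tau\ge(1-\delta)j$.

*Large $\tau$.* The variable $\tau$ is independent of the rewards of arm $1$. These parts therefore sum to at most
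$$\sum_{j=1}^{n-1}g_{n-j}\,\mathbb P(\tau\ge(1-\delta)j)\le\frac{g_{n-\sqrt n}\,\mathbb E[\tau]}{1-\delta}+\mathbb P(\tau>\sqrt n/2)\sum_{k\le n}g_k.$$
By (5) and (6), this is at most $(1+o(1))g_n\mathbb E[\tau]/(1-\delta)+o(g_n)$.

*Small $\tau$.* Let $E_k=\{N_1(n)\le k,\ \tau<(1-\delta)j\}$. On $E_k$ we have $T>\delta j$. Hence, for a constant $C_\delta\ge1$,
$$\mathbb P(E_k)\le p_j:=C_\delta\,j^{-\kappa}e^{-\ell(j)/3}.$$
Whether arm $1$ receives a $(k+1)$th pull is decided before that reward is seen. Thus $E_k$ depends on arm $1$ only through $X_{1,2},\dots,X_{1,k}$. For any $\eta\in(0,1]$,
$$\begin{aligned}\mathbb E[(Y_{k+1}-Y_k)\mathbf 1_{E_k}]&=\int\bar F(x)\,\mathbb P(Y_k\le x,\ E_k)\,dx\\&\le\int\bar F\,F\min\{F^{k-1},p_j\}\,dx\ \le\ p_j^{1-\eta}\,g_{1+\eta(k-1)}.\end{aligned}$$

Choose $\eta=1/\log(ej)$. Then $p_j^{-\eta}=O(1)$, and (4) bounds the last expression by a constant multiple of $p_j(\log ej)^Bg_{n-j}$.

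The series $\sum_jp_j(\log ej)^B$ converges, so the terms with $j\le n/2$ contribute $O(g_{n/2})=O(g_n)$. By (5), the terms with $j>n/2$ contribute at most $g_ne^{-\ell(n)/4+O(\sqrt{\log n})}=o(g_n)$. Taking $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

## B Proof of Theorem 2

Fix a compact parameter set and $\delta>0$. Consider an instance in this set with
$$\Delta_i:=V_n(P_1)-V_n(P_i)\ge\delta\qquad\text{for all }i\ne1.$$
All estimates up to (7) are uniform over such instances.

*The best arm.* At the true parameters, the two terms of $W_{1,m}$ are independent. By the Gaussian and chi-square Chernoff bounds, each exceeds $z$ with probability at most $2e^{-z}$. Each is thus stochastically dominated by $\log2$ plus a standard exponential variable. It follows that
$$\mathbb P(W_{1,m}(\mu_1,\sigma_1)>z)\le4(1+z)e^{-z}.$$

Set $T=n$ if $W_{1,m}(\mu_1,\sigma_1)>z_m$ for some $m\ge2$, and set $T=0$ otherwise. A union bound gives $\mathbb P(T=n)=O(n^{-1}e^{-\ell(n)}\log n)$, so $T$ meets the condition of Lemma 1. Moreover, $S_n\le\tau+T$ with
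$$\tau=\sum_{i\ne1}\Big(3+\#\{2\le m\le n:U_{i,m}\ge V_n(P_1)\}\Big).$$

*The other arms.* Let $y=y_i=\Delta_i/(\sigma_ie_n)$. Then $c/e_n\le y\le\bar y$ for constants $c,\bar y>0$. Fix $\xi\in(0,1/2)$ and put
$$k_\xi(y)=h\bigg(\frac{(1+\xi y)^2}{(1+(1-\xi)y)^2}\bigg).$$
As $y\to0$, we have $k_\xi(y)\sim(1-2\xi)^2y^2$. Hence $k_\xi(y)/y^2$ is bounded above and away from zero on $(0,\bar y]$.

The same Chernoff bounds show that, with probability at least $1-2e^{-c'my^2}$,
$$\hat\mu_{i,m}\le\mu_i+\xi\Delta_i/2\qquad\text{and}\qquad\hat\sigma_{i,m}\le\sigma_i(1+\xi y).$$
Assume this event, and take any $(\mu,\sigma)$ with $\mu+e_n\sigma\ge V_n(P_1)$. There are two cases.

- If $\sigma\ge\sigma_i(1+(1-\xi)y)$, the second term of $W_{i,m}(\mu,\sigma)$ is at least $(m-1)k_\xi(y)$, because $h$ decreases on $(0,1]$.
- Otherwise $\mu>\mu_i+\xi\Delta_i$. The first term is then at least $m\xi^2e_n^2y^2/(8(1+y)^2)$, which exceeds $mk_\xi(y)$ for large $n$.

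Thus $U_{i,m}<V_n(P_1)$ whenever $(m-1)k_\xi(y)>z_m$. Since $1/k_\xi(y)=O(\log n)$, this inequality holds for all $m\ge m_i^*$, where $m_i^*=(1+o(1))(\log n)/k_\xi(y)$.

The product $m_i^*y^2$ is of order $\log n$. The failure probabilities therefore sum to $o(1)$ over $m\ge m_i^*$, and $\mathbb P(\tau>\sqrt n/2)$ is smaller than every power of $1/n$. Lemma 1 gives
$$R_n\le(1+o(1))\,g_n\log n\sum_{i\ne1}\frac1{k_\xi(y_i)}.\tag{7}$$
This is $O(g_n(\log n)^2)$. Since $g_n\sim\sigma_1/(n\sqrt{2\log n})$ by Section E, the policy is uniformly consistent.

A fixed instance with dominant arm $1$ satisfies the gap condition for some $\delta$ and all large $n$. If $\sigma_i<\sigma_1$, then $y_i\to\sigma_1/\sigma_i-1$, and $k_0(\sigma_1/\sigma_i-1)=h(\sigma_i^2/\sigma_1^2)$. If $\sigma_i=\sigma_1$, then
$$k_\xi(y_i)\sim\frac{(1-2\xi)^2(\mu_1-\mu_i)^2}{2\sigma_1^2\log n}.$$
Letting $\xi\downarrow0$ in (7) proves the theorem. ∎

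## C Proof of Theorem 3

Fix $\eta>0$. By domination, there is $x_0$ with $F_1(x_0)<1$ such that $\bar F_i\le\eta\bar F_1$ on $[x_0,\infty)$ for all $i\ne1$.

Let $Y$ be the largest reward of arm $1$ in one contest. Continuity gives $\mathbb E[\bar F_1(Y)]=1/(\psi_n+1)$. The probability $q_n$ that arm $1$ loses the contest therefore satisfies
$$q_n\le F_1(x_0)^{\psi_n}+(K-1)\psi_n\,\eta\,\mathbb E[\bar F_1(Y)]\le F_1(x_0)^{\psi_n}+(K-1)\eta.$$
Since $\eta$ is arbitrary, $q_n\to0$.

Let $L=\lceil\log n\rceil$. A wrong commitment requires arm $1$ to lose at least $L/2$ contests. This has probability at most $2^Lq_n^{L/2}$, which is smaller than every power of $1/n$.

Apply Lemma 1 with $\tau=(K-1)(1+\psi_nL)$, taking $T=n$ after a wrong commitment and $T=0$ otherwise. Together with Lemma 2(1), this gives the bound. ∎

## D Proof of Theorem 4

We prove Lemma 2, then a lower bound on the number of pulls, and then the three parts of the theorem.

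*Proof of Lemma 2.* Let $F=F_1$ and $\eta\in(0,1)$. Choose $x_0$ with $F(x_0)<1$ such that $\bar F_i\le\eta\bar F$ on $[x_0,\infty)$ for all $i\ne1$. We have
$$V_n(P_1)-\mathbb E[M_n]=\int\big(\mathbb P(M_n\le x)-F(x)^n\big)\,dx.\tag{8}$$
The range $x<x_0$ contributes at least
$$-F(x_0)^{n-1}\int_{-\infty}^{x_0}F(x)\,dx=-O(e^{-cn}).$$

Fix $x\ge x_0$. Let $\mathcal F_t$ be generated by the policy's random seed and the first $t$ rounds, so that $A_t$ is $\mathcal F_{t-1}$-measurable. Define
$$Z_t=\mathbf 1\{M_t\le x\}\,F(x)^{n-t}\in[0,1].$$
Then
$$\begin{aligned}\mathbb E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]&=\mathbf 1\{M_{t-1}\le x\}F(x)^{n-t}\big(F_{A_t}(x)-F(x)\big)\\&\ge(1-\eta)\bar F(x)\,Z_{t-1}\mathbf 1\{A_t\ne1\}.\end{aligned}$$
Hence $Z$ is a submartingale, and summing over $t$ gives
$$\mathbb P(M_n\le x)-F(x)^n\ge(1-\eta)\bar F(x)\,\mathbb E\sum_{t=1}^nZ_{t-1}\mathbf 1\{A_t\ne1\}.\tag{9}$$
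The right-hand side is nonnegative, which proves Part 1.

For Part 2, let $p=\mathbb P(S_n<s_n)$. Let $t_j$ be the round of the $j$th pull of an arm other than $1$, with $t_j=\infty$ if there is none. Then $\min\{t_j-1,n\}$ is a stopping time. For $j\le s_n$, optional stopping and $0\le Z\le1$ give
$$\mathbb E[Z_{t_j-1}\mathbf 1\{t_j\le n\}]\ge\max\{F(x)^n-p,\,0\}\ge F(x)^n-\sqrt p\,F(x)^{n/2}.$$
Summing over $j\le s_n$ in (9) and integrating in (8) yields
$$R_n\ge(1-\eta)s_n\big(g_n-\sqrt p\,g_{n/2}\big)-O(ne^{-cn}).$$
Part 2 follows because $p\to0$, $g_{n/2}=O(g_n)$ and $\eta$ is arbitrary. ∎

**Lemma 4.** *Let arm $1$ be dominant in $\nu$, and let $i\ne1$. Let $Q\succ P_1$ be tame with $\mathrm{KL}(P_i,Q)<\infty$, and form $\nu'$ by replacing $P_i$ with $Q$. Suppose that for every $a>0$ we have $R_n(\pi,\nu')\le n^ag_n(Q)$ for large $n$. Then, under $\nu$,*
$$\mathbb P(N_i(n)\ge c\log n)\to1\qquad\text{for every }c<\kappa(Q)/\mathrm{KL}(P_i,Q).$$

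*Proof.* We begin with the change of measure of Lai & Robbins (1985). Let $G$ be the distribution function of $Q$, let $\kappa=\kappa(Q)$, and let $\mathbb P'$ denote probability under $\nu'$. For $\varepsilon\in(0,1/2)$, set
$$m=\Big\lfloor\frac{(1-2\varepsilon)\kappa\log n}{\mathrm{KL}(P_i,Q)}\Big\rfloor,\qquad\lambda=(1-\varepsilon)\kappa\log n,\qquad\Lambda_k=\sum_{j\le k}\log\frac{dP_i}{dQ}(X_{i,j}).$$
Let $H=\{N_i(n)\le m,\ \Lambda_{N_i(n)}\le\lambda\}$. By the strong law, $\mathbb P(\max_{k\le m}\Lambda_k>\lambda)\to0$. It therefore suffices to prove that $\mathbb P(H)\to0$.

Every event $E\subseteq H$ determined by the first $n$ rounds satisfies
$$\mathbb P'(E)\ge e^{-\lambda}\,\mathbb P(E).\tag{10}$$
Suppose that $x_1<x_2$ and that $G\le F_k$ on $[x_2,\infty)$ for all $k\ne i$. Then $\mathbb P'(M_n\le x)\ge G(x)^n$ for $x\ge x_2$. Applying (8) to $\nu'$ and its arm $Q$, and using (10) on $[x_1,x_2]$, gives
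$$R_n(\pi,\nu')\ge(x_2-x_1)\,e^{-\lambda}\,\mathbb P(H,\ M_n\le x_1)-\int_{-\infty}^{x_2}G(x)^n\,dx.\tag{11}$$

Assume for contradiction that $\mathbb P(H)\ge q>0$ along a subsequence.

*Case $\omega(Q)<\infty$.* Take $x_1=\omega(P_1)<x_2<\omega(Q)$. Under $\nu$ we have $M_n\le x_1$ almost surely, and the integral in (11) is exponentially small. Hence $R_n(\pi,\nu')=\Omega(n^{-(1-\varepsilon)\kappa})$ along the subsequence. Since $g_n(Q)=n^{-\kappa+o(1)}$, this contradicts the hypothesis.

*Case $\omega(Q)=\infty$.* Here $\kappa=1$. For $\eta\in(0,1/2]$, choose $x_0$ such that $\bar F_k\le\eta\bar G$ on $[x_0,\infty)$ for every arm $k$ of $\nu$. For $x\ge x_0$ we then have $\mathbb P(M_n>x)\le n\eta\bar G(x)$.

Apply (9) to $\nu'$, whose dominant arm is $i$. On $H\cap\{M_n\le x\}$, the sum in (9) is at least $(n-m)G(x)^n$. By (10),
$$\mathbb P'(M_n\le x)-G(x)^n\ge\tfrac12(n-m)e^{-\lambda}\,\bar G(x)G(x)^n\big(q-n\eta\bar G(x)\big).$$
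Since $n\bar GG^{n/2}\le n\bar Ge^{-n\bar G/2}\le1$, integration gives
$$R_n(\pi,\nu')\ge\tfrac12(n-m)e^{-\lambda}\big(q\,g_n(Q)-\eta\,g_{n/2}(Q)\big)-O(ne^{-c'n}).$$
For small $\eta$, the doubling condition makes this $\Omega(n^\varepsilon g_n(Q))$ along the subsequence. This again contradicts the hypothesis. ∎

**Part 1.** Every $Q\in\mathcal P$ with $\theta(Q)>\theta_1$ gives an instance $\nu'\in\mathcal E(\mathcal P)$. Optimising Lemma 4 over such $Q$ proves the claim about $N_i(n)$. A union bound over $i$ and Lemma 2 give the regret bound.

**Part 2.** If $\sigma_i<\sigma_1$, apply Lemma 4 with $Q=\mathcal N(\mu_i,\sigma'^2)$ and let $\sigma'\downarrow\sigma_1$. Uniform consistency implies the hypothesis of the lemma. We obtain $\mathbb P(N_i(n)\ge c\,m_{i,n})\to1$ for every $c<1$.

Now suppose that $\sigma_i=\sigma_1=\sigma$, and put $\Delta=\mu_1-\mu_i>0$. Fix $\varepsilon\in(0,1/2)$ and use the horizon-dependent alternative
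$$Q=\mathcal N(\mu_i,\sigma'^2),\qquad\sigma'=\sigma+(1+\varepsilon)\Delta/e_n.$$
Then
$$V_n(Q)=V_n(P_1)+\varepsilon\Delta,\qquad\mathrm{KL}(P_i,Q)=h(\sigma^2/\sigma'^2)\sim\frac{(1+\varepsilon)^2\Delta^2}{2\sigma^2\log n}.$$

Define $m$, $\lambda$, $\Lambda$ and $H$ as in Lemma 4, with $\kappa=1$. The increments of $\Lambda$ have variance $\frac12(1-\sigma^2/\sigma'^2)^2=O(1/\log n)$, and $m=O((\log n)^2)$. Kolmogorov's maximal inequality gives $\mathbb P(\max_{k\le m}\Lambda_k>\lambda)=O(1/\log n)$.

Take $x_j=V_n(P_1)+j\varepsilon\Delta/3$ for $j=1,2$. For $x\ge V_n(P_1)$ we have $(x-\mu_i)/\sigma'\le(x-\mu_1)/\sigma$. So, for large $n$, we have $G\le F_1\le F_k$ on this range for every $k$, and (11) applies. By (F4),
$$\mathbb P(M_n\le x_1)\ge F_1(x_1)^n\to1.$$

Since $x_2=V_n(Q)-\varepsilon\Delta/3$, (F4) also gives $G(x_2)^{n-1}\le\exp(-e^{c'e_n})$ for some $c'>0$. The integral in (11) is at most $G(x_2)^{n-1}\cdot O(e_n)$, so it is smaller than every power of $1/n$.

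Uniform consistency gives $R_n(\pi,\nu')\le n^{\varepsilon/2-1}$ for large $n$. As $e^{-\lambda}=n^{\varepsilon-1}$, (11) forces $\mathbb P(H)\to0$. Since $\varepsilon$ is arbitrary, we again have $\mathbb P(N_i(n)\ge c\,m_{i,n})\to1$ for every $c<1$. Lemma 2(2) completes this part.

**Part 3.** Choose $a$ and $\alpha$ with $\max\{\gamma(P_1),0\}<a<1/\alpha<1$. Tameness gives $V_n(P_1)=O(n^a)$. Apply Markov's inequality to the positive part of the maximum of $n$ draws. This yields $F_1(Cn^a)^n\ge1/2$ for a constant $C$, and hence $\bar F_1(x)=O(x^{-1/a})=o(x^{-\alpha})$.

Let $\Pi$ be the Pareto distribution with tail $x^{-\alpha}$ on $[1,\infty)$, and set $Q=(1-\varepsilon)P_2+\varepsilon\Pi$. Then $Q$ is continuous and its tail is asymptotic to $\varepsilon x^{-\alpha}$. It dominates $P_1$, and it is tame by the computation in Section E. Also,
$$\mathrm{KL}(P_2,Q)\le-\log(1-\varepsilon).$$
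Apply Lemma 4 and Lemma 2(2), and let $\varepsilon\downarrow0$. ∎

## E Proof of Corollary 5

In each family, a larger score clearly implies domination. It remains to compute $g_u$ and to compare $\underline D_i$ with $D_i$.

**Values of $g_u$.** Direct integration gives $g_u=\beta\log(1+1/u)$ for a Gumbel arm and $g_u=(\omega-a)/((u+1)(u+2))$ for a uniform arm.

For a Gaussian arm, $(u+1)g_u/\sigma$ is the expectation of the Mills ratio $\bar\Phi(Y)/\Phi'(Y)$, where $Y$ has distribution function $\Phi^{u+1}$. The range $Y<0$ contributes an exponentially small amount. On $[0,\infty)$ the ratio is bounded, decreasing and asymptotic to $1/Y$. Moreover, $Y/\sqrt{2\log u}\to1$ in probability, and $\mathbb P(Y<(1-\varepsilon)\sqrt{2\log u})$ decays faster than every power of $1/u$. Hence $g_u\sim\sigma/(u\sqrt{2\log u})$.

Suppose finally that $P$ has a finite mean and $\bar F(x)\sim Cx^{-\alpha}$ with $\alpha>1$. The range $x<0$ contributes exponentially little to $g_u$. On $x>0$, substitute $x=u^{1/\alpha}y$. The function $u\bar FF^u$ is bounded by a constant multiple of $\min\{1,y^{-\alpha}\}$, so dominated convergence gives
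$$u^{1-1/\alpha}g_u\to\int_0^\infty Cy^{-\alpha}e^{-Cy^{-\alpha}}\,dy=\frac{C^{1/\alpha}\,\Gamma(1-1/\alpha)}{\alpha}.$$
All these distributions are therefore tame, with the values of $\kappa$ in Table 1.

**The three location–scale models.** A weak limit on $[-\infty,\infty]$ of members of one of these families is of one of two kinds. Either the parameters converge along a subsequence to those of another member, or the limit's restriction to $\mathbb R$ is concentrated on at most one point. Limits of the second kind have $\mathrm{KL}(P_i,Q)=\infty$. Thus $\underline D_i$ is the infimum of $\mathrm{KL}(P_i,Q)/\kappa$ over members $Q$ with $\theta(Q)\ge\theta_1$.

Fix the score of $Q$ and minimise over its other parameter.

- For a Gaussian $Q$ with standard deviation $\sigma$, the minimum is $h(\sigma_i^2/\sigma^2)$.
- For a uniform $Q$ with upper endpoint $\omega\ge\omega_i$, the minimum is $\log\frac{\omega-a_i}{\omega_i-a_i}$.
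- For a Gumbel $Q$ with location $\mu$ and scale $\beta$, put $\rho=\beta_i/\beta$ and $v=(\mu_i-\mu)/\beta$. Then
$$\mathrm{KL}(P_i,Q)=-\log\rho-\gamma_{\rm E}(1-\rho)-1+v+e^{-v}\,\Gamma(1+\rho).$$
The minimum over $v$ is $\log\Gamma(\rho)-\gamma_{\rm E}(1-\rho)$.

Each minimum vanishes at the score $\theta(P_i)$, and is continuous and strictly increasing above it. This gives $0<\underline D_i=D_i<\infty$ and the entries of Table 1.

**The second-order Pareto model.** Consider a weakly convergent sequence in $\mathcal P$, and pass to a subsequence along which $(\alpha,C)$ converges. Inequality (2) passes to the limit at continuity points $x>x_*$, and then to all $x\ge x_*$ by right continuity. In particular, the limit has no mass at infinity. Hence
$$\mathcal L=\{Q\in\mathcal P:\alpha(Q)\le\alpha_1\}\times\{1\}.$$
This set is compact and does not contain $(P_i,1)$. By (F3), the infimum $\underline D_i$ is attained and is positive.

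To compare it with $D_i$, we perturb the tail index. Let $Q\in\mathcal P$ have parameters $(\alpha,C)$. Take $\alpha'\in[\alpha_-,\alpha)$ and $w\in(0,1)$ such that
$$w\alpha\le\alpha',\qquad C\big(x_*^{-\alpha'}-wx_*^{-\alpha}\big)\le1-w.\tag{12}$$
The first condition makes $C(x^{-\alpha'}-wx^{-\alpha})$ nonincreasing on $[x_*,\infty)$. By the second, this function is the tail of a measure $\zeta$ on $[x_*,\infty)$ of total mass $1-w$, with the remaining mass placed at $x_*$.

Let $Q'=wQ+\zeta$. For $x\ge x_*$,
$$\big|Q'((x,\infty))-Cx^{-\alpha'}\big|=w\,\big|Q((x,\infty))-Cx^{-\alpha}\big|\le C'x^{-\alpha'(1+b)}.$$
So $Q'\in\mathcal P$ has tail index $\alpha'$. Since $Q'\ge wQ$,
$$\mathrm{KL}(P_i,Q')\le\mathrm{KL}(P_i,Q)+\log(1/w).$$

Assume now that $\alpha_1>\alpha_-$. For any fixed $w<1$, (12) holds when $\alpha'$ is close enough to $\alpha$. Applying this to each $Q$ with $\alpha(Q)=\alpha_1$ and letting $w\uparrow1$ gives $D_i=\underline D_i$. For any fixed $\alpha'$, (12) also holds when $w$ is small enough. Applying this to $Q=P_i$ and $\alpha'=\alpha_-$ gives $D_i<\infty$.

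In all four models, $\underline D_i>0$ on every instance of $\mathcal E(\mathcal P)$, so Theorem 1 shows that Tail-UCB is consistent. Theorem 4(1) then applies to it, and the upper and lower bounds coincide. ∎
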